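\documentclass{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}

\def\AC{\operatorname{AC}}
\def\Lp{\mathrm{L}}
\def\rd{\mathrm{d}}
\def\dist{\operatorname{dist}}
\def\ran{\operatorname{ran}}
\def\R{\mathbb{R}}
\def\Da{{}^C\!D^\alpha}
\def\bA{\boldsymbol{A}}
\def\bE{\boldsymbol{E}}
\def\bT{\boldsymbol{T}}
\def\hP{\widehat{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title[Caputo linear-quadratic problem for every order in $(0,1)$]
{Value functional and feedback control in the Caputo linear-quadratic problem for every order in $(0,1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We minimize a quadratic terminal-integral cost over essentially bounded controls of a linear Caputo system with continuous coefficients. The state weights are positive semi-definite and the control weight is positive definite. The value functional and an $\varepsilon$-optimal feedback procedure were known for orders $\alpha\in(1/2,1)$. We obtain both for every $\alpha\in(0,1)$. Before the terminal time, the value functional is a coinvariantly smooth solution of the Hamilton--Jacobi--Bellman equation, but its terminal limit is given by a Schur complement of the terminal weight. For Lipschitz coefficients, we also estimate the least error of a control with $\ell$ steps. In an explicitly described case, possible only if $1/(2\alpha)$ is an integer, it is asymptotic to an explicit positive constant times $\ell^{-1}$. In all other cases it is $O(\ell^{-2})$, and this order is exact unless the relaxed optimal control is constant. The feedback procedure attains both rates.
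\end{abstract}

\maketitle

\section{Introduction}

For ordinary differential equations, the linear-quadratic problem is the basic example in which dynamic programming can be carried through to the end. The value is a quadratic form, it solves the Hamilton--Jacobi--Bellman (HJB) equation, and its gradient yields an optimal feedback. We are concerned with the same program for systems with a Caputo derivative of order $\alpha\in(0,1)$. Such systems have memory, so that the value becomes a functional of the history of the motion. Moreover, the control acts through the kernel $(\tau-\xi)^{\alpha-1}$, which is square integrable only if $\alpha>1/2$.

The existing theory of the problem with a terminal cost relies on this inequality. Han, Lin, and Yong \cite{HLY}, developing an approach of Pritchard and You \cite{PY}, expressed the optimal control causally through a family of Fredholm equations. They assume $\alpha>1/2$ and show that otherwise a square integrable control may have no terminal state \cite[Example 2.5]{HLY}. Our starting point is the work of Gomoyunov \cite{G22}. For $\alpha\in(1/2,1)$, he found the value functional, proved that it is a smooth solution of the HJB equation with fractional coinvariant derivatives, and constructed $\varepsilon$-optimal controls by a step-by-step feedback procedure, without a rate of convergence. Gomoyunov and Lukoyanov then obtained an exactly optimal feedback in the same range of orders \cite{GL23} and treated linear-quadratic games \cite{GL23g}. The stochastic Volterra theories \cite{AMP,HW} also use square integrable kernels. All orders are allowed in \cite{G20,G20ACS}, but the controls there take values in a compact set. In \cite{MT}, the divergence of the controllability Gramian is avoided by inserting a weight into the control energy. Piecewise constant controls are studied in \cite{BT} for ordinary linear-quadratic problems and in \cite{Sop} for fractional ones; the latter paper deals with state constraints at a fixed sampling period.

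We keep the formulation and the other assumptions of \cite{G22}, remove the restriction on the order, and make the feedback result quantitative. Theorem \ref{th_value} gives the value functional for every $\alpha\in(0,1)$, together with a necessary and sufficient condition for the solvability of the natural Cauchy problem for the HJB equation. Theorem \ref{th_feedback} gives an $\varepsilon$-optimal feedback procedure. For $\alpha>1/2$, these two statements reduce to the two theorems of \cite{G22}. Theorem \ref{th_rate}, which assumes Lipschitz coefficients, compares the procedure with all controls that have the same number of steps. To our knowledge, it is new for $\alpha>1/2$ as well.

We add some comments on the results and on the origin of the methods.

(i) For $\alpha\le1/2$, the theorems of \cite{G22} are in general false as they stand. The terminal state can be displaced along a certain subspace $\mathcal S$ at an arbitrarily small cost. If the system matrices $A$ and $B$ are Lipschitz, then
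\[
\mathcal S=\sum_{1\le k\le 1/(2\alpha)}\ran\bigl(A(T)^{k-1}B(T)\bigr).
\]
Unless the terminal weight vanishes on $\mathcal S$, the value functional is discontinuous at the terminal time $T$. The feedback procedure has to be completed by a terminal correction (see Example \ref{example}).

(ii) The terminal weight that the value functional does attain is a shorted matrix in the sense of Krein and Anderson \cite{And}. Its appearance is an instance of passing to the regular part of a non-closable quadratic form \cite{Sim}. Non-closable terminal costs are also a known obstruction to existence in parabolic boundary control; see the discussion of Flandoli's example in \cite[Chapter 1]{LT}.

(iii) For $\alpha\le1/2$, the kernel of the Fredholm equation may be unbounded on the diagonal, and the differentiation rules of \cite{G22} do not apply. We use the Hilbert space form of the problem, as in \cite{PY,HLY}, and derive an exact formula for the increment of the value in terms of the costate. The relation between the costate and the coinvariant gradient was studied for terminal cost problems in \cite{G23}.

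(iv) Weighted derivative estimates and graded partitions are standard tools for weakly singular equations \cite{Vai}. Here they give the error $O(\ell^{-2})$ with $\ell$ steps, unless a resonance occurs at one of the orders $1/2,1/4,1/6,\dots$ In the resonant case, there are positions from which no choice of the steps gives an error smaller in order than $\ell^{-1}$.

Sections \ref{s_not} and \ref{s_problem} contain the notation and the statement of the problem. The three theorems are proved in Sections \ref{s_HJB}, \ref{s_feedback}, and \ref{s_rate}, and Section \ref{s_concl} concludes. Technical proofs are collected in Appendices \ref{app_A}--\ref{app_C}.

\section{Notation}\label{s_not}

Fix $n,m\in\mathbb N$, $T>0$, and $\alpha\in(0,1)$. The Euclidean norm and the induced matrix norm are denoted by $|\cdot|$, the norm of $\Lp_p$ by $\|\cdot\|_p$, and all inner products by $\langle\cdot,\cdot\rangle$. We write $I$ for the identity matrix, $\ran$ for the range, $W^+$ for the Moore--Penrose inverse of $W$, and $\vee$, $\wedge$ for the maximum and minimum. Elements of $\Lp_p$ on a subinterval of $[0,T]$ are extended by zero, and $\chi_t$ is the operator of multiplication by the indicator of $[t,T]$. A \emph{step function with at most $\ell$ steps} is constant on each element of a partition of its domain into at most $\ell$ intervals.

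The space $\AC^\alpha[0,t]$ consists of the functions $w\colon[0,t]\to\R^n$ of the form
\[
w(\tau)=w(0)+\frac1{\Gamma(\alpha)}\int_0^\tau(\tau-\xi)^{\alpha-1}f(\xi)\,\rd\xi,\qquad f\in\Lp_\infty.
\]
The function $f$ is the Caputo derivative $\Da w$. We put $\|w\|_*\doteq\|w\|_\infty+\|\Da w\|_\infty$. A \emph{position} is a pair $(t,w)$ with $t\in[0,T]$ and $w\in\AC^\alpha[0,t]$. The set $\mathcal G$ of positions carries the metric
\[
|t'-t|+\max_{\tau\in[0,T]}|w'(\tau\wedge t')-w(\tau\wedge t)|,
\]
and $\mathcal G_0$ is the set of positions with $t<T$. The restriction of $x$ to $[0,t]$ is denoted by $x_t$, and $\mathcal X(t,w)\doteq\{x\in\AC^\alpha[0,T]\colon x_t=w\}$.

Let $a(\cdot\mid t,w)\in\mathcal X(t,w)$ be the extension whose Caputo derivative vanishes after $t$:
\begin{equation}\label{a}
a(\tau\mid t,w)\doteq w(0)+\frac1{\Gamma(\alpha)}\int_0^{t\wedge\tau}(\tau-\xi)^{\alpha-1}(\Da w)(\xi)\,\rd\xi.
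\end{equation}
For every $\alpha\in(0,1)$, the mapping $(t,w)\mapsto a(\cdot\mid t,w)$ is continuous with respect to the uniform norm \cite[Lemma 3]{G20DE}, and $\|a(\cdot\mid t,w)\|_\infty\le\|w\|_\infty$ \cite[Section 6]{GL21}.

The letter $C$ denotes constants that may change from line to line. Unless stated otherwise, they depend only on the data of the problem and on the exponent $\sigma$ introduced in Section \ref{ss_Fred}.

\section{Fractional linear-quadratic problem}\label{s_problem}

The following assumptions are in force throughout. The functions $A,Q\colon[0,T]\to\R^{n\times n}$, $B\colon[0,T]\to\R^{n\times m}$, and $R\colon[0,T]\to\R^{m\times m}$ are continuous. The matrices $P\in\R^{n\times n}$, $Q(\tau)$, and $R(\tau)$ are symmetric, with $P\ge0$, $Q(\tau)\ge0$, and $R(\tau)\ge\theta I$ for some $\theta>0$.

Given a position $(t,w)$ and a control $u\in\Lp_\infty([t,T],\R^m)$, the \emph{motion} is the unique $x\in\mathcal X(t,w)$ such that
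\[
(\Da x)(\tau)=A(\tau)x(\tau)+B(\tau)u(\tau)\quad\text{for a.e. }\tau\in[t,T].
\]
The \emph{cost} and the \emph{value functional} are
\[
J(t,w,u)\doteq\langle x(T),Px(T)\rangle+\int_t^T\bigl(\langle x,Qx\rangle+\langle u,Ru\rangle\bigr)\,\rd\tau,
\qquad\rho(t,w)\doteq\inf_{u\in\Lp_\infty}J(t,w,u).
\]
Since the controls are bounded, these definitions make sense for all $\alpha\in(0,1)$. A control is \emph{$\varepsilon$-optimal} if $J(t,w,u)\le\rho(t,w)+\varepsilon$.

We need the variation of constants formula (cf.\ \cite{G20F}) in the following form. Let $x\in\mathcal X(t,w)$ and $f\doteq\Da x-Ax$. Summing the Neumann series of the Volterra equation for $x-a(\cdot\mid t,w)$ gives
\begin{equation}\label{voc}
x(\tau)=b(\tau\mid t,w)+\int_t^\tau\Psi(\tau,\xi)f(\xi)\,\rd\xi,\qquad\tau\in[t,T],
\end{equation}
where
\begin{align}
b(\tau\mid t,w)&\doteq a(\tau\mid t,w)+\int_{t\wedge\tau}^\tau\Psi(\tau,\xi)A(\xi)a(\xi\mid t,w)\,\rd\xi,\label{b}\\
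\Psi(\tau,\xi)&\doteq\sum_{k\ge1}\frac{(\tau-\xi)^{k\alpha-1}}{\Gamma(k\alpha)}A_k(\tau,\xi).\label{Psi}
\end{align}
Here $A_1\doteq I$, and $A_k(\tau,\xi)$ is the mean of the product
\[
A(\xi+s_1(\tau-\xi))\cdots A(\xi+s_{k-1}(\tau-\xi))
\]
over the simplex $1=s_0>s_1>\dots>s_k=0$, with the probability density proportional to $\prod_{i=1}^k(s_{i-1}-s_i)^{\alpha-1}$. In particular, $(\tau-\xi)^{1-\alpha}\Psi(\tau,\xi)$ is continuous for $0\le\xi\le\tau\le T$. Hence $b(\cdot\mid t,w)$ depends continuously on $(t,w)$ in the uniform norm, and
\begin{equation}\label{basic}
|\Psi(\tau,\xi)|\le C(\tau-\xi)^{\alpha-1},\qquad\|b(\cdot\mid t,w)\|_\infty\le C\|w\|_\infty.
\end{equation}
For $t'\in[t,T]$, the function $b(\cdot\mid t',x_{t'})$ is the element of $\mathcal X(t,w)$ obtained by replacing $f$ with zero after $t'$. Therefore,
\begin{equation}\label{shift}
b(\tau\mid t',x_{t'})=b(\tau\mid t,w)+\int_t^{\tau\wedge t'}\Psi(\tau,\xi)f(\xi)\,\rd\xi,\qquad\tau\in[t,T].
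\end{equation}

\section{Hamilton--Jacobi--Bellman equation and value functional}\label{s_HJB}

\subsection{Coinvariant derivatives and Cauchy problem}

We use the definitions of \cite{G20,G22}. A continuous functional $\psi\colon\mathcal G\to\R$ is \emph{$ci$-smooth of order $\alpha$} if there are continuous mappings $\partial_t^\alpha\psi\colon\mathcal G_0\to\R$ and $\nabla^\alpha\psi\colon\mathcal G_0\to\R^n$ such that, for all $(t,w)\in\mathcal G_0$ and $x\in\mathcal X(t,w)$,
\[
\psi(t',x_{t'})-\psi(t,w)=\partial_t^\alpha\psi(t,w)(t'-t)+\Bigl\langle\nabla^\alpha\psi(t,w),\int_t^{t'}\Da x\,\rd\xi\Bigr\rangle+o(t'-t)
\]
as $t'\downarrow t$. For such $\psi$ and $x$, the function $\tau\mapsto\psi(\tau,x_\tau)$ is continuous on $[t,T]$ and Lipschitz on compact subsets of $[t,T)$, and
\begin{equation}\label{chain}
\frac{\rd}{\rd\tau}\psi(\tau,x_\tau)=\partial_t^\alpha\psi(\tau,x_\tau)+\langle\nabla^\alpha\psi(\tau,x_\tau),(\Da x)(\tau)\rangle
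\end{equation}
almost everywhere \cite[Lemma 9.2]{G20}.

The Hamiltonian of the problem is
\begin{align*}
H(t,x,s)&\doteq\min_{u\in\R^m}\bigl(\langle s,A(t)x+B(t)u\rangle+\langle x,Q(t)x\rangle+\langle u,R(t)u\rangle\bigr)\\
&=\langle s,A(t)x\rangle+\langle x,Q(t)x\rangle-\tfrac14\langle B(t)^\top s,R(t)^{-1}B(t)^\top s\rangle.
\end{align*}
The \emph{Cauchy problem} asks for a functional $\psi$, $ci$-smooth of order $\alpha$, such that
\begin{align}
\partial_t^\alpha\psi(t,w)+H\bigl(t,w(t),\nabla^\alpha\psi(t,w)\bigr)&=0,&&(t,w)\in\mathcal G_0,\label{HJB}\\
\psi(T,w)&=\langle w(T),Pw(T)\rangle,&&w\in\AC^\alpha[0,T].\label{bc}
\end{align}

\subsection{Effective terminal weight}

By \eqref{voc}, the terminal state of a motion is $b(T\mid t,w)+\int_t^TGu\,\rd\tau$, where $G(\tau)\doteq\Psi(T,\tau)B(\tau)$. Define
\[
\mathcal N\doteq\{\lambda\in\R^n\colon G(\cdot)^\top\lambda\in\Lp_2(0,T)\},\qquad\mathcal S\doteq\mathcal N^\perp.
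\]
Let $\Pi$ be the orthogonal projection onto $P^{1/2}\mathcal S$, and put
\[
P_0\doteq P^{1/2}\Pi P^{1/2},\qquad\hP\doteq P-P_0,\qquad F(\tau)\doteq\hP^{1/2}G(\tau).
\]
Thus $\langle x,\hP x\rangle=\min_{s\in\mathcal S}\langle x+s,P(x+s)\rangle$. Since $\hP\mathcal S=\{0\}$, we have $\ran\hP^{1/2}\subset\mathcal N$, and so $F\in\Lp_2(0,T)$.

The matrix $\Pi P^{1/2}$ has kernel $\ker P_0$ and range $P^{1/2}\mathcal S$, and it agrees with $P^{1/2}$ on $\mathcal S$. Also, $P^{1/2}$ is injective on its range. Hence, for every subspace $\mathcal S'\subset\mathcal S$,
\begin{equation}\label{algebra}
\mathcal S'+\ker P_0=\R^n\quad\Longleftrightarrow\quad P\mathcal S'=P\mathcal S.
\end{equation}
In particular, $\mathcal S+\ker P_0=\R^n$, and $\hP=P$ if and only if $P\mathcal S=\{0\}$. If $\alpha>1/2$, then $\mathcal S=\{0\}$ by \eqref{basic}.

Let $\vartheta\in[0,T)$ and $\delta>0$. We call a step function $V\colon[\vartheta,T]\to\R^{m\times n}$ a \emph{$\delta$-corrector} if
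\[
\|V\|_2\le\delta,\qquad\Bigl|P_0^{1/2}\Bigl(I-\int_\vartheta^TGV\,\rd\tau\Bigr)\Bigr|\le\delta.
\]
When $\hP=P$, the function $V=0$ is a $\delta$-corrector for every $\delta$.

\begin{proposition}\label{pr_corr}
A $\delta$-corrector on $[\vartheta,T]$ exists for all $\vartheta\in[0,T)$ and $\delta>0$.
\end{proposition}

To compute $\mathcal S$, put
\[
q\doteq\Bigl\lfloor\frac1{2\alpha}\Bigr\rfloor,\quad\sigma_0\doteq1-(q+1)\alpha,\quad B_k\doteq A(T)^{k-1}B(T),\quad\mathcal S_j\doteq\sum_{k=1}^j\ran B_k.
\]
Here $\mathcal S_0=\{0\}$. Note that $\sigma_0\in[0,1/2)$ and $1/2-\sigma_0\le\alpha$.

\begin{proposition}\label{pr_S}
If $A$ and $B$ are Lipschitz, then $\mathcal S=\mathcal S_q$. Moreover,
\begin{equation}\label{expansion}
G(\tau)=\sum_{k=1}^q\frac{(T-\tau)^{k\alpha-1}}{\Gamma(k\alpha)}B_k+\widetilde G(\tau),\qquad F=\hP^{1/2}\widetilde G,
\end{equation}
where $\widetilde G$ is locally Lipschitz on $[0,T)$ and, almost everywhere,
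\begin{equation}\label{remainder}
|\widetilde G(\tau)|+(T-\tau)|\widetilde G'(\tau)|\le C(T-\tau)^{-\sigma_0}.
\end{equation}
\end{proposition}

Both propositions are proved in Appendix \ref{app_A}.

\subsection{Fredholm equation}\label{ss_Fred}

Let $\mathcal H\doteq\R^n\times\Lp_2([0,T],\R^n)$, with the Hilbert norm $\|\cdot\|$. Define $\bE\colon\Lp_2([0,T],\R^m)\to\mathcal H$ by
\[
\bE u\doteq\Bigl(\int_0^TFu\,\rd\xi,\ \ \tau\mapsto Q(\tau)^{1/2}\int_0^\tau\Psi(\tau,\xi)B(\xi)u(\xi)\,\rd\xi\Bigr).
\]
This operator is bounded, by the inclusion $F\in\Lp_2$ and Young's inequality. The operator $\bE^*\bE$ has the kernel
\begin{equation}\label{K}
K(\tau,\xi)\doteq F(\tau)^\top F(\xi)+B(\tau)^\top\int_{\tau\vee\xi}^T\Psi(\eta,\tau)^\top Q(\eta)\Psi(\eta,\xi)\,\rd\eta\,B(\xi).
\end{equation}
Since $\eta-(\tau\wedge\xi)\ge|\tau-\xi|$ in this integral,
\begin{equation}\label{Kbound}
|K(\tau,\xi)|\le|F(\tau)||F(\xi)|+C|\tau-\xi|^{\alpha-1}.
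\end{equation}
The self-adjoint operator $\bA_t\doteq R+\chi_t\bE^*\bE\chi_t$ commutes with $\chi_t$ and satisfies $\bA_t\ge\theta$. Hence, for $f\in\Lp_2([t,T],\R^m)$, the \emph{Fredholm equation}
\begin{equation}\label{Fred}
R(\tau)v(\tau)+\int_t^TK(\tau,\xi)v(\xi)\,\rd\xi=f(\tau)\quad\text{for a.e. }\tau\in[t,T]
\end{equation}
has the unique square integrable solution $v=\bA_t^{-1}f$, and $\|v\|_2\le\|f\|_2/\theta$.

We call $\sigma\in[0,1)$ \emph{admissible} if $(T-\tau)^\sigma F(\tau)$ is bounded. The exponent $1-\alpha$ is always admissible. If $A$ and $B$ are Lipschitz, then so is every $\sigma\in[\sigma_0,1)$. We will use majorants of the form
\begin{equation}\label{omega}
\omega(\tau)=M_0+M_1(\tau-t)^{\alpha-1}+M_2(T-\tau)^{-\sigma},\qquad M_0,M_1,M_2\ge0.
\end{equation}

\begin{proposition}\label{pr_Fred}
Let $\sigma$ be admissible, $t\in[0,T)$, and $f\in\Lp_2([t,T],\R^m)$. If $|f|\le\omega$ with $\omega$ of the form \eqref{omega}, then the solution of \eqref{Fred} satisfies, almost everywhere,
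\[
|v(\tau)|\le C\omega(\tau)+\frac{C}{(T-\tau)^\sigma}\min\Bigl\{\|f\|_2,\int_t^T\frac{|f(\xi)|}{(T-\xi)^\sigma}\,\rd\xi\Bigr\}.
\]
\end{proposition}

The proof is given in Appendix \ref{app_A}.

\subsection{Formula for value functional}

For $(t,w)\in\mathcal G$, write $b=b(\cdot\mid t,w)$ and put
\[
y(t,w)\doteq\bigl(\hP^{1/2}b(T),\ \chi_tQ^{1/2}b\bigr)\in\mathcal H,\qquad c(\cdot\mid t,w)\doteq\chi_t\bE^*y(t,w).
\]
Explicitly, for $\tau\in[t,T)$,
\begin{equation}\label{c}
c(\tau\mid t,w)=F(\tau)^\top\hP^{1/2}b(T)+B(\tau)^\top\int_\tau^T\Psi(\eta,\tau)^\top Q(\eta)b(\eta)\,\rd\eta.
\end{equation}
Let $u^*=u^*(\cdot\mid t,w)$ be the solution of \eqref{Fred} with $f=-c(\cdot\mid t,w)$. We call it the \emph{relaxed optimal control}. Define
\begin{equation}\label{phi}
\varphi(t,w)\doteq\langle b(T),\hP b(T)\rangle+\int_t^T\bigl(\langle b,Qb\rangle+\langle c,u^*\rangle\bigr)\,\rd\tau.
\end{equation}

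Our first main result is as follows.

\begin{theorem}\label{th_value}
Let $\alpha\in(0,1)$, and let the assumptions of Section \ref{s_problem} hold.

{\rm(i)} The functional $\varphi$ is $ci$-smooth of order $\alpha$ and satisfies \eqref{HJB}, and $\varphi(T,w)=\langle w(T),\hP w(T)\rangle$. For $(t,w)\in\mathcal G_0$, the function $u^*(\cdot\mid t,w)$ has a continuous representative on $[t,T)$, and
\begin{equation}\label{grad}
B(t)^\top\nabla^\alpha\varphi(t,w)=-2R(t)u^*(t\mid t,w).
\end{equation}

{\rm(ii)} The value functional $\rho$ coincides with $\varphi$ on $\mathcal G_0$.

{\rm(iii)} If $\psi$ is $ci$-smooth of order $\alpha$, satisfies \eqref{HJB}, and $\psi(T,w)\le\langle w(T),Pw(T)\rangle$ for all $w$, then $\psi\le\varphi$.

{\rm(iv)} The following are equivalent: the Cauchy problem \eqref{HJB}, \eqref{bc} has a solution; $\rho$ is continuous on $\mathcal G$; $P\mathcal S=\{0\}$. If $A$ and $B$ are Lipschitz, the last condition means that $PA(T)^{k-1}B(T)=0$ for all integers $k$ with $1\le k\le1/(2\alpha)$.
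\end{theorem}

\subsection{Proof of Theorem \ref{th_value}}

\emph{Step 1: the value.} Let $(t,w)\in\mathcal G_0$ and $y=y(t,w)$. The functional $\widehat J(u)\doteq\|y+\bE u\|^2+\langle u,Ru\rangle$ is continuous on $\Lp_2([t,T],\R^m)$. Completing the square gives $\widehat J(u)=\varphi(t,w)+\langle u-u^*,\bA_t(u-u^*)\rangle$. For a bounded control $u$ with motion $x$, formula \eqref{voc} gives $J(t,w,u)=\widehat J(u)+|P_0^{1/2}x(T)|^2$. Thus
\begin{equation}\label{square}
J(t,w,u)-\varphi(t,w)=\|R^{1/2}(u-u^*)\|_2^2+\|\bE(u-u^*)\|^2+|P_0^{1/2}x(T)|^2,
\end{equation}
and $\rho\ge\varphi$. Let $V_\delta$ be a $\delta$-corrector on $[t,T]$. The bounded control $u-V_\delta x(T)$ has the terminal state $(I-\int_t^TGV_\delta\,\rd\tau)x(T)$, so its cost tends to $\widehat J(u)$ as $\delta\to0$. Hence $\rho(t,w)\le\widehat J(u)$ for all bounded $u$. Such controls are dense in $\Lp_2$, and (ii) follows.

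\emph{Step 2: continuity.} The operators $\chi_t$, and hence $\bA_t$, are strongly continuous in $t$. So are the inverses, because they are uniformly bounded and
\[
\bA_{t'}^{-1}-\bA_t^{-1}=\bA_{t'}^{-1}(\bA_t-\bA_{t'})\bA_t^{-1}.
\]
The mapping $y\colon\mathcal G\to\mathcal H$ is continuous. Therefore $u^*\in\Lp_2$ and
\[
z=(z_0,z_1)\doteq y+\bE u^*\in\mathcal H
\]
depend continuously on $(t,w)\in\mathcal G$. By the definitions of $\varphi$ and $u^*$,
\begin{equation}\label{z}
\varphi(t,w)=\langle y,z\rangle,\qquad u^*=-\chi_tR^{-1}\bE^*z.
\end{equation}
Thus $\varphi$ is continuous on $\mathcal G$. Its value at $t=T$ is read off from \eqref{phi}.

\emph{Step 3: the costate.} We have $z_1=\chi_tQ^{1/2}x^*$, where
\[
x^*(\tau)\doteq b(\tau)+\int_t^\tau\Psi(\tau,\xi)B(\xi)u^*(\xi)\,\rd\xi.
\]
By \eqref{basic} and \eqref{c}, $|c|\le C\|w\|_\infty(1+|F|)$. Proposition \ref{pr_Fred} and Lemma \ref{lem_T}(i) now give, for every admissible $\sigma$,
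\begin{equation}\label{ubound}
|u^*(\tau)|+|x^*(\tau)|\le C\|w\|_\infty(T-\tau)^{-\sigma}\quad\text{for a.e. }\tau\in[t,T).
\end{equation}
In particular, $x^*(\tau)\to w(t)$ as $\tau\downarrow t$. For all $\tau\in[0,T)$, including $\tau<t$, define
\[
p(\tau\mid t,w)\doteq\Psi(T,\tau)^\top\hP^{1/2}z_0+\int_\tau^T\Psi(\eta,\tau)^\top Q(\eta)^{1/2}z_1(\eta)\,\rd\eta.
\]
We claim that $p$ is jointly continuous on $[0,T)\times\mathcal G$. Let $\tau\le\vartheta<T$ and $0<\epsilon<(T-\vartheta)/2$. By \eqref{ubound}, the part of the integral over $[\tau,\tau+\epsilon]$ is at most $C\|w\|_\infty(T-\vartheta)^{-\sigma}\epsilon^\alpha$ in norm. The remaining part pairs $z_1$ with a bounded kernel that depends continuously on $\tau$ in $\Lp_2$, so it is jointly continuous by Step 2. Letting $\epsilon\to0$ proves the claim.

Since $\bE^*z=B^\top p$, formula \eqref{z} gives the continuous representative
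\begin{equation}\label{up}
u^*(\tau\mid t,w)=-R(\tau)^{-1}B(\tau)^\top p(\tau\mid t,w),\qquad\tau\in[t,T).
\end{equation}

\emph{Step 4: the increment.} Let $(t,w)\in\mathcal G_0$, $x\in\mathcal X(t,w)$, $t'\in(t,T)$, and $f\doteq\Da x-Ax$. In this step, a prime marks the objects associated with the position $(t',x_{t'})$. By \eqref{z},
\[
\varphi(t',x_{t'})-\varphi(t,w)=\langle y'-y,z+z'\rangle+\langle y,z'\rangle-\langle y',z\rangle.
\]
Substituting $y=z+\bE\chi_tR^{-1}\bE^*z$ and its analogue for $y'$, we get
\[
\langle y,z'\rangle-\langle y',z\rangle=\langle(\chi_t-\chi_{t'})R^{-1}\bE^*z,\bE^*z'\rangle=\int_t^{t'}\langle B^\top p,R^{-1}B^\top p'\rangle\,\rd\xi.
\]
Put $g(\tau)\doteq\int_{t\wedge\tau}^{t'\wedge\tau}\Psi(\tau,\xi)f(\xi)\,\rd\xi$. By \eqref{voc} and \eqref{shift}, $g=x-b$ on $[t,t']$ and $g=b'-b$ on $[t',T]$. Hence
\[
y'-y=\bigl(\hP^{1/2}g(T),\ Q^{1/2}g\bigr)-\bigl(0,\ (\chi_t-\chi_{t'})Q^{1/2}x\bigr).
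\]
We pair this with $z+z'$, use Fubini's theorem in the first term, and note that $z_1'=0$ on $[t,t')$. The result is the exact formula
\begin{equation}\label{increment}
\varphi(t',x_{t'})-\varphi(t,w)=\int_t^{t'}\bigl(\langle p+p',f\rangle-\langle x,Qx^*\rangle+\langle B^\top p,R^{-1}B^\top p'\rangle\bigr)\,\rd\xi.
\end{equation}
As $t'\downarrow t$, both $p(\xi)$ and $p'(\xi)$ tend to $p(t\mid t,w)$, and both $x(\xi)$ and $x^*(\xi)$ tend to $w(t)$, uniformly in $\xi\in[t,t']$. Since $f$ is bounded, \eqref{increment} gives the expansion required for $ci$-smoothness, with
\[
\nabla^\alpha\varphi(t,w)=2p(t\mid t,w),\qquad\partial_t^\alpha\varphi(t,w)=-H\bigl(t,w(t),2p(t\mid t,w)\bigr).
\]
These mappings are continuous on $\mathcal G_0$ by Step 3. Together with \eqref{up}, this proves (i).

\emph{Step 5: the Cauchy problem.} Let $\psi$ be as in (iii), and let $x$ be the motion from $(t,w)\in\mathcal G_0$ under a bounded control $u$. By \eqref{chain} and \eqref{HJB}, the function
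\[
\tau\mapsto\psi(\tau,x_\tau)+\int_t^\tau\bigl(\langle x,Qx\rangle+\langle u,Ru\rangle\bigr)\,\rd\xi
\]
is nondecreasing on $[t,T]$. Hence $\psi(t,w)\le J(t,w,u)$, and $\psi\le\rho=\varphi$ on $\mathcal G_0$. As $\mathcal G_0$ is dense in $\mathcal G$, statement (iii) follows by continuity.

If the Cauchy problem has a solution, then (iii) at $t=T$ gives $P\le\hP$, so that $P=\hP$. Conversely, if $P=\hP$, then $\varphi$ is a solution. Since $\rho$ satisfies \eqref{bc}, statements (i) and (ii) show that $\rho$ is continuous exactly when $P=\hP$. Now (iv) follows from \eqref{algebra} and Proposition \ref{pr_S}. \qed

\section{Feedback control}\label{s_feedback}

In accordance with \eqref{grad}, consider the positional strategy
\[
U^\circ(t,w)\doteq-\tfrac12R(t)^{-1}B(t)^\top\nabla^\alpha\varphi(t,w)=u^*(t\mid t,w),\qquad(t,w)\in\mathcal G_0.
\]
Let $(t,w)\in\mathcal G_0$. The control procedure has three parameters: a time $\vartheta\in(t,T)$, a partition $\Delta=\{\tau_j\}$ of $[t,\vartheta]$, and a step function $V\colon[\vartheta,T]\to\R^{m\times n}$. The control $u^\circ$ and its motion $x^\circ$ are formed recursively by
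\begin{equation}\label{law}
u^\circ(\tau)\doteq
\begin{cases}
U^\circ(\tau_j,x^\circ_{\tau_j}),&\tau\in[\tau_j,\tau_{j+1}),\\
-V(\tau)\beta,&\tau\in[\vartheta,T],
\end{cases}
\qquad\beta\doteq b(T\mid\vartheta,x^\circ_\vartheta).
\end{equation}
The vector $\beta$ is computed from the history observed at time $\vartheta$. It is the terminal state that would be reached without further control. By \eqref{shift} and \eqref{voc},
\begin{equation}\label{beta}
\beta=b(T\mid t,w)+\int_t^\vartheta Gu^\circ\,\rd\tau,\qquad x^\circ(T)=\Bigl(I-\int_\vartheta^TGV\,\rd\tau\Bigr)\beta.
\end{equation}
For $\alpha>1/2$ and $V=0$, this is the procedure of \cite{G22}.

\begin{theorem}\label{th_feedback}
Let $\alpha\in(0,1)$, and let the assumptions of Section \ref{s_problem} hold. Given $(t,w)\in\mathcal G_0$ and $\varepsilon>0$, one can find $\vartheta^\circ\in(t,T)$ and, for each $\vartheta\in[\vartheta^\circ,T)$, a number $\delta>0$ with the following property. If all intervals of $\Delta$ have length at most $\delta$ and $V$ is a $\delta$-corrector on $[\vartheta,T]$, then the control \eqref{law} is $\varepsilon$-optimal.
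\end{theorem}

We first show that the error of the feedback is controlled by the sampling error of $u^*=u^*(\cdot\mid t,w)$.

\begin{proposition}\label{pr_stab}
Let $\sigma$ be admissible and $\mu\ge0$. Suppose that $|u^*(\tau)-u^*(\tau_j)|\le\mu(T-\tau)^{-\sigma}$ for all $j$ and all $\tau\in[\tau_j,\tau_{j+1})$. Then
\[
|u^\circ(\tau)-u^*(\tau)|\le\frac{C\mu}{(T-\tau)^\sigma}\exp\Bigl(C\int_t^\tau\frac{\rd\xi}{(T-\xi)^{2\sigma}}\Bigr),\qquad\tau\in[t,\vartheta).
\]
\end{proposition}

\begin{proof}
Put $e\doteq u^\circ-u^*$, $e_2(\tau)\doteq\|e\|_{\Lp_2(t,\tau)}$, and $e_\infty(\tau)\doteq\sup_{[t,\tau]}|e|$. These functions are bounded on $[t,\vartheta)$. By \eqref{shift}, \eqref{K}, and \eqref{c}, for $\tau\in(\tau_j,T)$,
\[
c(\tau\mid\tau_j,x^\circ_{\tau_j})=c(\tau\mid t,w)+\int_t^{\tau_j}K(\tau,\xi)u^\circ(\xi)\,\rd\xi.
\]
Hence $v\doteq u^*(\cdot\mid\tau_j,x^\circ_{\tau_j})-u^*$ solves the Fredholm equation on $[\tau_j,T]$ with the right-hand side $f(\tau)=-\int_t^{\tau_j}K(\tau,\xi)e(\xi)\,\rd\xi$. The boundedness of $\bE$ and \eqref{Kbound} give
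\[
\|f\|_2\le Ce_2(\tau_j),\qquad|f(\tau)|\le\frac{Ce_2(\tau_j)}{(T-\tau)^\sigma}+C\int_t^{\tau_j}(\tau_j-\xi)^{\alpha-1}e_\infty(\xi)\,\rd\xi.
\]
By Proposition \ref{pr_Fred}, $v$ satisfies a pointwise bound of the same form. By continuity, it holds at $\tau_j$, where $v(\tau_j)=u^\circ(\tau_j)-u^*(\tau_j)$.

The functions $e_2$ and $e_\infty$ are nondecreasing, and hence so is
\[
\int_t^\tau(\tau-\xi)^{\alpha-1}e_\infty(\xi)\,\rd\xi=\int_0^{\tau-t}s^{\alpha-1}e_\infty(\tau-s)\,\rd s.
\]
Since $|e(\tau)|\le|v(\tau_j)|+\mu(T-\tau)^{-\sigma}$ on $[\tau_j,\tau_{j+1})$, we conclude that
\[
e_\infty(\tau)\le\frac{\mu+Ce_2(\tau)}{(T-\tau)^\sigma}+C\int_t^\tau(\tau-\xi)^{\alpha-1}e_\infty(\xi)\,\rd\xi,\qquad\tau\in[t,\vartheta).
\]
The free term is nondecreasing. Iterating the inequality therefore bounds $e_\infty$ by the free term times $\sum_{k\ge0}(C\Gamma(\alpha)T^\alpha)^k/\Gamma(k\alpha+1)$. Thus
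\begin{equation}\label{einf}
e_\infty(\tau)\le C(\mu+e_2(\tau))(T-\tau)^{-\sigma}.
\end{equation}
It follows that $(\mu^2+e_2^2)'\le C(\mu^2+e_2^2)(T-\tau)^{-2\sigma}$ almost everywhere, with $e_2(t)=0$. It remains to apply Gronwall's lemma and substitute the result into \eqref{einf}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_feedback}]
By \eqref{square}, \eqref{beta}, and the definition of a corrector,
\[
J(t,w,u^\circ)-\rho(t,w)\le C\|u^*\|_{\Lp_2(\vartheta,T)}^2+C\|u^\circ-u^*\|_{\Lp_2(t,\vartheta)}^2+C\delta^2|\beta|^2.
\]
Choose $\vartheta^\circ$ so that the first term is at most $\varepsilon/2$ for $\vartheta\ge\vartheta^\circ$, and fix such a $\vartheta$. The function $u^*$ is uniformly continuous on $[t,\vartheta]$. By Proposition \ref{pr_stab} with $\sigma=1-\alpha$, the supremum of $|u^\circ-u^*|$ over $[t,\vartheta)$ tends to zero as $\delta\to0$, uniformly over the partitions allowed. In particular, $\beta$ stays bounded by \eqref{beta}. Hence the last two terms add up to at most $\varepsilon/2$ for small $\delta$.
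\end{proof}

\section{Accuracy with a given number of steps}\label{s_rate}

In this section and in Appendix \ref{app_B}, the functions $A$, $B$, $Q$, and $R$ are Lipschitz. The constants $C$ may now depend on $t$, but not on $w$. Let $\rho_\ell(t,w)$ be the infimum of $J(t,w,u)$ over all controls with at most $\ell$ steps, with arbitrary values and switching times.

Let $r$ be the number of integers $k\ge1$ with $k\alpha<1/2$. Thus $r=q-1$ if $2q\alpha=1$, and $r=q$ otherwise. We call the problem \emph{resonant} if
\[
2q\alpha=1\quad\text{and}\quad P\mathcal S_{q-1}\ne P\mathcal S_q.
\]
Let $\Xi$ be the orthogonal projection onto $(\mathcal S_r+\ker P_0)^\perp$. By \eqref{algebra}, $\Xi\ne0$ exactly in the resonant case. In that case, \eqref{expansion} gives
\begin{equation}\label{XiG}
\Xi G(\tau)=\frac{\Xi B_q}{\sqrt{\pi(T-\tau)}}+\Xi\widetilde G(\tau),
\end{equation}
and we put $W\doteq\Xi B_qR(T)^{-1}B_q^\top\Xi$. Since $\mathcal S_q+\ker P_0=\R^n$, we have $\ran W=\ran\Xi B_q=\ran\Xi$. In the non-resonant case, we put $W\doteq0$. In both cases,
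\begin{equation}\label{W}
WW^+=\Xi,\qquad W^+=\Xi W^+=W^+\Xi.
\end{equation}
For $(t,w)\in\mathcal G_0$, define
\[
\zeta\doteq\Xi b(T\mid t,w)+\int_t^T\Xi G(\tau)u^*(\tau\mid t,w)\,\rd\tau,\qquad\kappa(t,w)\doteq\langle\zeta,W^+\zeta\rangle.
\]
By \eqref{XiG} and \eqref{ubound} with $\sigma=\sigma_0$, the integral converges and its norm is at most $C\|w\|_\infty(T-t)^{1/2-\sigma_0}$, with $C$ independent of $t$. In the non-resonant case, $\kappa\equiv0$. In the resonant case, $\kappa\not\equiv0$. Indeed, $\kappa(t,w)>0$ whenever $\zeta\ne0$, and for a constant history $w\equiv x_0$ we have $\zeta\to\Xi x_0$ as $t\to T$.

\begin{theorem}\label{th_rate}
Let $\alpha\in(0,1)$, let the assumptions of Section \ref{s_problem} hold with Lipschitz $A$, $B$, $Q$, $R$, and let $t\in[0,T)$. For all sufficiently large $\ell$, there are two choices of the parameters $(\vartheta,\Delta,V)$, independent of $w$, for which \eqref{law} generates controls $u_\ell^{(1)}$ and $u_\ell^{(2)}$ with at most $\ell$ steps and with the following properties.

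{\rm(i)} If $\kappa(t,w)=0$, which is always so when $1/(2\alpha)$ is not an integer, then
\[
\rho_\ell(t,w)-\rho(t,w)\le J(t,w,u_\ell^{(1)})-\rho(t,w)\le\frac{C\|w\|_*^2}{\ell^2}.
\]
If $u^*(\cdot\mid t,w)$ is not constant on $[t,T)$, then $\liminf_{\ell\to\infty}\ell^2(\rho_\ell(t,w)-\rho(t,w))>0$.

{\rm(ii)} If $\kappa(t,w)>0$, then
\[
\lim_{\ell\to\infty}\ell\bigl(\rho_\ell(t,w)-\rho(t,w)\bigr)=\lim_{\ell\to\infty}\ell\bigl(J(t,w,u_\ell^{(2)})-\rho(t,w)\bigr)=\frac\pi4\,\kappa(t,w).
\]
\end{theorem}

The proof uses two propositions, which are established in Appendix \ref{app_B}.

\begin{proposition}\label{pr_reg}
For $(t,w)\in\mathcal G_0$, the function $u^*=u^*(\cdot\mid t,w)$ is locally Lipschitz on $(t,T)$ and, almost everywhere,
\[
|\dot u^*(\tau)|\le C\|w\|_*\frac{(\tau-t)^{\alpha-1}+(T-\tau)^{-\sigma_0}}{T-\tau}.
\]
\end{proposition}

\begin{proposition}\label{pr_pulse}
Let $\vartheta\in[0,T)$ and $\epsilon>0$, let $N\ge2$ be an integer, and put $\gamma_N\doteq\bigl(\frac{\pi(N+1)}{4N(N-1)}\bigr)^{1/2}$. There is a function $V\colon[\vartheta,T]\to\R^{m\times n}$ with at most $N+r+2$ steps such that, for all $\beta\in\R^n$,
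\begin{align*}
\|R(T)^{1/2}V\beta\|_2&\le\gamma_N\langle\beta,W^+\beta\rangle^{1/2}+\epsilon|\beta|,\\
\Bigl|P_0^{1/2}\Bigl(I-\int_\vartheta^TGV\,\rd\tau\Bigr)\beta\Bigr|&\le C(T-\vartheta)^{1/2-\sigma_0}|\Xi\beta|+\epsilon|\beta|.
\end{align*}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th_rate}]
The control \eqref{law} is linear in $w$, so we may assume $\|w\|_*=1$. We omit the arguments $(t,w)$. Put $d\doteq(T-t)/2$, and fix $\nu$ with $\nu(1/2-\sigma_0)>1$. Then $\nu\alpha>1$, and $\sigma\doteq\sigma_0+1/\nu$ is admissible and less than $1/2$.

\emph{Step 1: upper bounds.} For an integer $L\ge1$, let $\Delta$ consist of the points
\[
t+d(j/L)^\nu\quad(0\le j\le L),\qquad T-d(j/L)^\nu\quad(1\le j\le L).
\]
This is a partition of $[t,\vartheta]$ into $2L-1$ intervals, where $\vartheta\doteq T-dL^{-\nu}$. By the choice of $\nu$,
\begin{equation}\label{small}
(T-\vartheta)^{1/2-\sigma_0}+(T-\vartheta)^\alpha+(T-\vartheta)\le C/L.
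\end{equation}
We estimate the oscillation of $u^*$ by Proposition \ref{pr_reg}. On an interval of $\Delta$ in the left half of $[t,T]$, it is at most $C((j+1)^{\nu\alpha}-j^{\nu\alpha})L^{-\nu\alpha}\le C/L$. On an interval in the right half, $T-\tau$ varies by a factor of at most $2^\nu$. The length of such an interval is at most $CL^{-1}(T-\tau)^{1-1/\nu}$, and $|\dot u^*|\le C(T-\tau)^{-1-\sigma_0}$ on it. Hence Proposition \ref{pr_stab} applies with $\mu=C/L$. Since $2\sigma<1$, it gives
\[
|u^\circ(\tau)-u^*(\tau)|\le CL^{-1}(T-\tau)^{-\sigma},\qquad\tau\in[t,\vartheta).
\]

Let $\bar u$ be equal to $u^\circ$ on $[t,\vartheta)$ and to zero on $[\vartheta,T]$. On the latter interval we use \eqref{ubound} with the exponent $\sigma_0$, and \eqref{small}. Together with \eqref{beta} and \eqref{XiG}, this yields
\[
\|\bar u-u^*\|_2\le\frac CL,\qquad|\Xi\beta-\zeta|\le C\int_t^T\frac{|\bar u-u^*|}{\sqrt{T-\tau}}\,\rd\tau\le\frac CL,\qquad|\beta|\le C(T-\vartheta)^{\alpha-1}.
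\]
Take $V$ from Proposition \ref{pr_pulse} with $\epsilon\doteq(T-\vartheta)^{1-\alpha}/L$, so that $\epsilon|\beta|\le C/L$. We have $|\zeta|\le C$, and $R(\tau)\le(1+C/L)R(T)$ on $[\vartheta,T]$. Hence, by \eqref{W}, \eqref{small}, and \eqref{beta},
\[
\|R^{1/2}V\beta\|_2\le\gamma_N\sqrt\kappa+C/L,\qquad|P_0^{1/2}x^\circ(T)|\le C/L.
\]
Young's inequality and \eqref{small} also give
\[
\|\bE(V\beta)\|\le\bigl(\|F\|_{\Lp_2(\vartheta,T)}+C(T-\vartheta)^\alpha\bigr)\|V\beta\|_2\le C/L.
\]
We insert $u^\circ-u^*=(\bar u-u^*)-V\beta$ into \eqref{square} and obtain
\begin{equation}\label{upper}
\bigl(J(u^\circ)-\rho\bigr)^{1/2}\le\gamma_N\sqrt\kappa+C/L.
\end{equation}
The control $u^\circ$ has at most $2L+N+r+1$ steps. For $u_\ell^{(1)}$, take $N=2$ and $L=\lfloor(\ell-r-3)/2\rfloor$. This proves the upper bound in (i). For $u_\ell^{(2)}$, take $L=\lfloor\ell^{2/3}\rfloor$ and $N=\ell-2L-r-1$. Then \eqref{upper} gives
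\begin{equation}\label{limsup}
\limsup_{\ell\to\infty}\ell\bigl(J(u_\ell^{(2)})-\rho\bigr)\le\pi\kappa/4.
\end{equation}

\emph{Step 2: the lower bound in {\rm(i)}.} If $u^*$ is not constant, then one of its coordinates $g$ is non-constant on a compact interval $\mathcal I\subset(t,T)$. Let $\Lambda$ be a Lipschitz constant of $g$ on $\mathcal I$, and let $l>0$ be the length of $g(\mathcal I)$. The same coordinate of a control $u$ with at most $\ell$ steps takes values in a set $Z$ with at most $\ell$ elements. The distance to $Z$ is at least $l/(4\ell)$ on a subset of $g(\mathcal I)$ of measure at least $l/2$. By the change of variables formula,
\[
\Lambda\|u-u^*\|_2^2\ge\int_{\mathcal I}\dist(g(\tau),Z)^2|\dot g(\tau)|\,\rd\tau\ge\int_{g(\mathcal I)}\dist(s,Z)^2\,\rd s\ge\frac{l^3}{32\ell^2}.
\]
It remains to note that $J(u)-\rho\ge\theta\|u-u^*\|_2^2$ by \eqref{square}.

\emph{Step 3: the lower bound in {\rm(ii)}.} For each $\ell$, take a control $u$ with at most $\ell$ steps such that $J(u)\le\rho_\ell+\ell^{-2}$, and let $x$ be its motion. By \eqref{limsup}, $\varepsilon_\ell\doteq J(u)-\rho=O(1/\ell)$. By \eqref{square}, both $\|R^{1/2}(u-u^*)\|_2$ and $|P_0^{1/2}x(T)|$ are at most $\sqrt{\varepsilon_\ell}$.

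Put $\lambda\doteq W^+\zeta$. Then $\Xi\lambda=\lambda$ and
\[
\langle\lambda,\zeta\rangle=\kappa,\qquad|R(T)^{-1/2}B_q^\top\lambda|^2=\langle\lambda,W\lambda\rangle=\kappa.
\]
Since $\lambda\in(\ker P_0)^\perp=\ran P_0^{1/2}$, we have $\langle\lambda,x(T)\rangle\to0$ as $\ell\to\infty$. On the other hand, by \eqref{XiG} and the definition of $\zeta$,
\[
\langle\lambda,x(T)\rangle=\kappa+\int_t^T\frac{\langle B_q^\top\lambda,u-u^*\rangle}{\sqrt{\pi(T-\tau)}}\,\rd\tau+\int_t^T\langle\widetilde G^\top\lambda,u-u^*\rangle\,\rd\tau.
\]
The last integral is $O(\sqrt{\varepsilon_\ell})$. Put $\vartheta\doteq T-d\ell^{-\nu}$. By the Cauchy--Schwarz inequality, the part of the first integral over $[t,\vartheta]$ is $O(\sqrt{\varepsilon_\ell\log\ell})$. By \eqref{ubound}, the contribution of $u^*$ on $[\vartheta,T]$ is $O(1/\ell)$, and also $\|u^*\|_{\Lp_2(\vartheta,T)}=O(1/\ell)$. Consequently,
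\[
\kappa\le\sqrt{\frac\kappa\pi}\int_\vartheta^T\frac{|R(T)^{1/2}u(\tau)|}{\sqrt{T-\tau}}\,\rd\tau+o(1).
\]
The integral of $(T-\tau)^{-1/2}$ over any interval of length $h$ in $[0,T]$ is at most $2\sqrt h$. We apply this to each step of $u$ and use the Cauchy--Schwarz inequality for the resulting sum:
\[
\int_\vartheta^T\frac{|R(T)^{1/2}u(\tau)|}{\sqrt{T-\tau}}\,\rd\tau\le2\sqrt\ell\,\|R(T)^{1/2}u\|_{\Lp_2(\vartheta,T)}\le2\sqrt\ell\bigl((1+o(1))\sqrt{\varepsilon_\ell}+O(1/\ell)\bigr).
\]
Thus $\liminf\ell\varepsilon_\ell\ge\pi\kappa/4$, and so $\liminf\ell(\rho_\ell-\rho)\ge\pi\kappa/4$. Together with \eqref{limsup} and $\rho_\ell\le J(u_\ell^{(2)})$, this proves (ii).
\end{proof}

\begin{example}\label{example}
Consider the chain $\Da x^{(i)}=x^{(i+1)}$ for $1\le i<n$, $\Da x^{(n)}=u$, with the cost $x^{(1)}(T)^2+\int_t^Tu^2\,\rd\tau$. Let $b_1$ be the first coordinate of $b(T\mid t,w)$. Here $B_k$ is the basis vector with index $n+1-k$ for $k\le n$. By Theorem \ref{th_value}, the Cauchy problem is solvable if and only if $\alpha>1/(2n)$.

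Let $\alpha\le1/(2n)$. Then $\hP=0$, $U^\circ=0$, and $\rho=0$ on $\mathcal G_0$. With $V=0$, the procedure \eqref{law} has cost $b_1^2$ for all $\vartheta$ and $\Delta$, so the terminal correction cannot be omitted. At $\alpha=1/(2n)$ the problem is resonant, $\kappa=b_1^2$, and $\ell\rho_\ell\to\pi b_1^2/4$.
\end{example}

\section{Conclusion}\label{s_concl}

For continuous coefficients and the standard sign conditions on the weights, dynamic programming solves the Caputo linear-quadratic problem at every order $\alpha\in(0,1)$. Two changes to the theory of \cite{G22} are needed: the terminal weight $P$ is replaced by $\hP$, and the feedback procedure ends with a correction. For Lipschitz coefficients, this procedure has the best possible order in the number of steps whenever the relaxed optimal control is not constant. At positions with $\kappa>0$, it attains both the best order and the best constant.

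The following questions are not settled here:

(i) whether $\varphi$ is the only $ci$-smooth solution of \eqref{HJB} with the terminal weight $\hP$ (we have proved that it is the greatest one);

(ii) what accuracy is possible if the amplitudes of the controls are also limited, since our correctors may use large values on very short intervals;

(iii) how the results extend to linear-quadratic games of order $\alpha\le1/2$.

\appendix

\section{Proofs of Section \ref{s_HJB}}\label{app_A}

\begin{proof}[Proof of Proposition \ref{pr_corr}]
Let $\mathcal Y\subset\Lp_2([\vartheta,T],\R^m)\times\R^n$ be the linear space of pairs $(u,\int_\vartheta^TGu\,\rd\tau)$, where $u$ is a step function. Suppose that $(v,\lambda)\perp\mathcal Y$. The integrable function $v+G^\top\lambda$ then annihilates all step functions, so it vanishes almost everywhere. Thus $G^\top\lambda\in\Lp_2(\vartheta,T)$. As $G$ is bounded on $[0,\vartheta]$, we get $\lambda\in\mathcal N$. Hence $\{0\}\times\mathcal S$ is orthogonal to $\mathcal Y^\perp$ and lies in the closure of $\mathcal Y$.

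For each basis vector $e_i$ of $\R^n$, use \eqref{algebra} to choose $s_i\in\mathcal S$ with $e_i-s_i\in\ker P_0$. As the $i$th column of $V$, take a step function whose pair in $\mathcal Y$ is sufficiently close to $(0,s_i)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr_S}]
Let $\Lambda\ge1$ bound the norms and the Lipschitz constants of $A$ and $B$. The description of $A_k$ as a mean of products gives $A_k(T,T)=A(T)^{k-1}$ and
\begin{equation}\label{Ak}
|A_k|\le\Lambda^{k-1},\qquad|A_k(\tau',\xi')-A_k(\tau,\xi)|\le(k-1)\Lambda^{k-1}\bigl(|\tau'-\tau|\vee|\xi'-\xi|\bigr).
\end{equation}
So $\Theta_k(\tau)\doteq A_k(T,\tau)B(\tau)$ has norm and Lipschitz constant at most $k\Lambda^k$, and $\Theta_k(T)=B_k$. With $s\doteq T-\tau$, formula \eqref{Psi} gives
\[
\widetilde G(\tau)=\sum_{k\le q}\frac{s^{k\alpha-1}}{\Gamma(k\alpha)}(\Theta_k(\tau)-B_k)+\sum_{k>q}\frac{s^{k\alpha-1}}{\Gamma(k\alpha)}\Theta_k(\tau).
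\]
Each term of the first sum, as well as $s$ times its derivative, is $O(s^{k\alpha})$. For a term of the second sum, the corresponding bound is $Ck^2\Lambda^ks^{k\alpha-1}/\Gamma(k\alpha)$. Summation gives \eqref{remainder}.

In particular, $\widetilde G\in\Lp_2$. The exponents $k\alpha-1$ with $k\le q$ are distinct and do not exceed $-1/2$. Looking at the first nonzero term of the expansion, we see that $G^\top\lambda\in\Lp_2$ if and only if $B_k^\top\lambda=0$ for all $k\le q$. Thus $\mathcal S=\mathcal S_q$. It follows that $\hP^{1/2}B_k=0$ for $k\le q$, and so $F=\hP^{1/2}\widetilde G$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr_Fred}]
Put $M\doteq\int_t^T(1+|F|)|v|\,\rd\tau$, so that $\|v\|_1\le M\le C\|f\|_2$. By \eqref{Kbound} and \eqref{Fred},
\[
|v|\le C\omega+CM(T-\tau)^{-\sigma}+C\bT_t|v|,
\]
where $\bT_t$ is defined in Appendix \ref{app_C}. Lemma \ref{lem_T}(ii) gives
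\begin{equation}\label{vM}
|v(\tau)|\le C\omega(\tau)+CM(T-\tau)^{-\sigma}.
\end{equation}
This proves the estimate with $\|f\|_2$.

For the other estimate, let $g\doteq(1+|F|)v/|v|$, with $g=0$ where $v=0$. Then $\|g\|_2\le C$ and $|g|\le C(T-\tau)^{-\sigma}$. The estimate already proved gives $|\bA_t^{-1}g|\le C(T-\tau)^{-\sigma}$. Since $\bA_t$ is self-adjoint,
\[
M=\langle v,g\rangle=\langle f,\bA_t^{-1}g\rangle\le C\int_t^T|f(\xi)|(T-\xi)^{-\sigma}\,\rd\xi.
\]
Substitution into \eqref{vM} completes the proof.
\end{proof}

\section{Proofs of Section \ref{s_rate}}\label{app_B}

\begin{proof}[Proof of Proposition \ref{pr_reg}]
Assume $\|w\|_*=1$, and put $\omega(\tau)\doteq(\tau-t)^{\alpha-1}+(T-\tau)^{-\sigma_0}$. For $h\in(0,1/2]$, consider the contraction $\tau\mapsto\tau^h\doteq\tau+h(T-\tau)$. It satisfies
\[
T-\tau^h=(1-h)(T-\tau),\qquad\tau^h-\xi^h=(1-h)(\tau-\xi),\qquad0\le\tau^h-\tau\le hT.
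\]
It suffices to show that $v(\tau)\doteq u^*(\tau^h)-u^*(\tau)$ satisfies $|v|\le Ch\omega$ on $(t,T)$.

We write the Fredholm equation for $u^*$ at $\tau^h$, substitute $\xi^h$ for the variable of integration on $[t^h,T]$, and subtract the equation at $\tau$. This shows that $v\in\Lp_2$ solves \eqref{Fred} with
\begin{equation}\label{fh}
\begin{split}
f(\tau)={}&c(\tau)-c(\tau^h)+\bigl(R(\tau)-R(\tau^h)\bigr)u^*(\tau^h)-\int_t^{t^h}K(\tau^h,\xi)u^*(\xi)\,\rd\xi\\
&+\int_t^T\bigl(K(\tau,\xi)-(1-h)K(\tau^h,\xi^h)\bigr)u^*(\xi^h)\,\rd\xi.
\end{split}
\end{equation}
We claim that $|f|\le Ch\omega$.

Since $|(1-h)^{k\alpha-1}-1|\le Ckh$, relations \eqref{Psi}, \eqref{Ak}, and \eqref{remainder} give
\begin{equation}\label{dil}
|\Psi(\tau^h,\xi^h)-\Psi(\tau,\xi)|\le Ch(\tau-\xi)^{\alpha-1},\qquad|F(\tau^h)-F(\tau)|\le Ch(T-\tau)^{-\sigma_0}.
\end{equation}
Substituting $\eta^h$ for the variable of integration in the formula for $K(\tau^h,\xi^h)$, we get
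\[
|K(\tau,\xi)-(1-h)K(\tau^h,\xi^h)|\le Ch\bigl((T-\tau)^{-\sigma_0}(T-\xi)^{-\sigma_0}+|\tau-\xi|^{\alpha-1}\bigr).
\]
We have $|u^*(\xi^h)|\le C(T-\xi)^{-\sigma_0}$ by \eqref{ubound}, and $2\sigma_0<1$. By Lemma \ref{lem_T}(i), the last integral in \eqref{fh} is therefore bounded by $Ch\omega(\tau)$. So is the term containing $R$. For $\xi\in[t,t^h]$, we have $T-\xi\ge(T-t)/2$ and $\tau^h-\xi\ge(\tau-t)/2$. Hence $|u^*(\xi)|\le C$ and $|K(\tau^h,\xi)|\le C\omega(\tau)$, and the integral over $[t,t^h]$ is also bounded by $Ch\omega(\tau)$.

It remains to treat $c$. Differentiation of \eqref{a} gives $|\dot a(\tau)|\le C(\tau-t)^{\alpha-1}$ for $\tau>t$, so that $|a(\tau^h)-a(\tau)|\le Ch\omega(\tau)$. By \eqref{b},
\[
b(\tau^h)=a(\tau^h)+\int_t^{t^h}\Psi(\tau^h,\xi)A(\xi)a(\xi)\,\rd\xi+(1-h)\int_t^\tau\Psi(\tau^h,\xi^h)A(\xi^h)a(\xi^h)\,\rd\xi.
\]
The first integral is bounded by $Ch(\tau-t)^{\alpha-1}$. Comparing the other terms with \eqref{b} and using \eqref{dil} and Lemma \ref{lem_T}(i), we obtain $|b(\tau^h)-b(\tau)|\le Ch\omega(\tau)$. The substitution of $\eta^h$ in \eqref{c} now gives
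\[
|c(\tau^h)-c(\tau)|\le Ch(T-\tau)^{-\sigma_0}+Ch(\bT_t\omega)(\tau)\le Ch\omega(\tau).
\]
The claim is proved.

Finally, $\int_t^T\omega(\xi)(T-\xi)^{-\sigma_0}\,\rd\xi<\infty$. Proposition \ref{pr_Fred} therefore gives $|v|\le Ch\omega$ almost everywhere, and by continuity everywhere on $(t,T)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr_pulse}]
We construct $V$ as $V_1+V_2$. The first term corrects the terminal state in the directions of $\ran\Xi$, and the second in the remaining ones.

Put $s_j\doteq(T-\vartheta)N^{-2j}$. Let $\phi(s)\doteq\gamma_N(N(s_{j-1}-s_j))^{-1/2}$ for $s\in(s_j,s_{j-1}]$, $1\le j\le N$, and let $\phi\doteq0$ on $[0,s_N]$. Then
\[
\|\phi\|_2=\gamma_N,\qquad\int_0^{s_0}\frac{\phi(s)}{\sqrt{\pi s}}\,\rd s=\frac{2\gamma_N}{\sqrt\pi}\sqrt{\frac{N(N-1)}{N+1}}=1.
\]
In the resonant case, set $V_1(\tau)\doteq\phi(T-\tau)R(T)^{-1}B_q^\top W^+$. Otherwise, set $V_1\doteq0$. Let $Y\doteq I-\int_\vartheta^TGV_1\,\rd\tau$. In both cases, \eqref{XiG} and \eqref{W} give
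\begin{equation}\label{V1}
\|R(T)^{1/2}V_1\beta\|_2=\gamma_N\langle\beta,W^+\beta\rangle^{1/2},\qquad\Xi Y=-\Xi\int_\vartheta^T\widetilde GV_1\,\rd\tau.
\end{equation}
The numbers $\gamma_N$ are bounded, so \eqref{remainder} implies
\begin{equation}\label{XiY}
|\Xi Y\beta|\le C(T-\vartheta)^{1/2-\sigma_0}|\Xi\beta|.
\end{equation}
The range of $(I-\Xi)Y$ lies in $\mathcal S_r+\ker P_0$. Hence there are $Y_1,\dots,Y_r\in\R^{m\times n}$ such that
\begin{equation}\label{Yk}
P_0^{1/2}Y=P_0^{1/2}\Xi Y+P_0^{1/2}\sum_{k=1}^rB_kY_k.
\end{equation}
If $r=0$, then $V=V_1$ has the required properties.

Let $r\ge1$. The matrix with the entries
\[
\int_{2^{-j}}^{2^{1-j}}\frac{s^{i\alpha-1}}{\Gamma(i\alpha)}\,\rd s=\frac{2^{i\alpha}-1}{\Gamma(i\alpha+1)}(2^{-i\alpha})^j,\qquad1\le i,j\le r,
\]
is a Vandermonde matrix with distinct nodes, up to nonzero row factors. So there are functions $\phi_1,\dots,\phi_r$, constant on each interval $(2^{-j},2^{1-j}]$ with $1\le j\le r$ and zero elsewhere, such that $\int_0^1s^{i\alpha-1}\phi_k(s)\,\rd s/\Gamma(i\alpha)=\delta_{ik}$ for $1\le i,k\le r$. For $0<h<s_N$, put
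\[
V_2(\tau)\doteq\sum_{k=1}^rh^{-k\alpha}\phi_k\bigl((T-\tau)/h\bigr)Y_k.
\]
By \eqref{expansion}, $G$ differs from the sum of the first $r$ terms of its expansion by $O((T-\tau)^{-1/2})$. Therefore, as $h\to0$,
\[
\|V_2\|_2=O(h^{1/2-r\alpha}),\qquad\int_\vartheta^TGV_2\,\rd\tau=\sum_{k=1}^rB_kY_k+O(h^{1/2-r\alpha}).
\]
Since $r\alpha<1/2$, relations \eqref{V1}--\eqref{Yk} show that $V=V_1+V_2$ satisfies both inequalities for sufficiently small $h$. It has at most $N$ steps before $T-s_N$ and at most $r+2$ steps afterwards.
\end{proof}

\section{Auxiliary statement}\label{app_C}

For $t\in[0,T)$, put $(\bT_tg)(\tau)\doteq\int_t^T|\tau-\xi|^{\alpha-1}g(\xi)\,\rd\xi$, $\tau\in(t,T)$.

\begin{lemma}\label{lem_T}
Let $\sigma\in[0,1)$ and $\Lambda\ge0$, and let $\omega$ have the form \eqref{omega}. The following statements hold with constants that depend only on $\alpha$, $\sigma$, $\Lambda$, and $T$.

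{\rm(i)} $\bT_t\omega\le C\omega$.

{\rm(ii)} If $g\in\Lp_1(t,T)$ and $0\le g\le\omega+\Lambda\bT_tg$ almost everywhere, then $g\le C(\omega+\|g\|_1)$ almost everywhere.
\end{lemma}

\begin{proof}
(i) Put $s\doteq T-\tau$, and split the integral according to whether $T-\xi\ge s/2$. Where this fails, $|\tau-\xi|\ge s/2$. Hence
\[
\int_t^T\frac{|\tau-\xi|^{\alpha-1}}{(T-\xi)^\sigma}\,\rd\xi\le\frac{2T^\alpha}\alpha\Bigl(\frac s2\Bigr)^{-\sigma}+\frac1{1-\sigma}\Bigl(\frac s2\Bigr)^{\alpha-\sigma}\le Cs^{-\sigma}.
\]
The constant term of $\omega$ corresponds to the exponent $0$. The term $(\tau-t)^{\alpha-1}$ corresponds to the exponent $1-\alpha$ after reflection of the interval.

(ii) Fix an integer $k>1/\alpha$. The kernel $|s|^{\alpha-1}$ belongs to $\Lp_{k/(k-1)}(-T,T)$. By Young's inequality, $\bT_t$ is bounded from $\Lp_{p_1}$ to $\Lp_{p_2}$ whenever $1/p_2=1/p_1-1/k\ge0$, uniformly in $t$. Thus $\|\bT_t^kg\|_\infty\le C\|g\|_1$. Iterating the assumed inequality $k$ times and using (i), we obtain
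\[
g\le\sum_{i=0}^{k-1}\Lambda^i\bT_t^i\omega+\Lambda^k\bT_t^kg\le C(\omega+\|g\|_1).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMP} E. Abi Jaber, E. Miller and H. Pham, Linear--quadratic control for a class of stochastic Volterra equations: solvability and approximation, arXiv:1911.01900.

\bibitem{And} W. N. Anderson, Jr., Shorted operators, \emph{SIAM J. Appl. Math.} \textbf{20} (1971), 520--525.

\bibitem{BT} L. Bourdin and E. Tr\'elat, Linear-quadratic optimal sampled-data control problems: convergence result and Riccati theory, arXiv:1604.06350.

\bibitem{G20} M. I. Gomoyunov, Dynamic programming principle and Hamilton--Jacobi--Bellman equations for fractional-order systems, \emph{SIAM J. Control Optim.} \textbf{58} (2020), 3185--3211.

\bibitem{G20F} M. I. Gomoyunov, On representation formulas for solutions of linear differential equations with Caputo fractional derivatives, \emph{Fract. Calc. Appl. Anal.} \textbf{23} (2020), 1141--1160.

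\bibitem{G20ACS} M. I. Gomoyunov, Optimal control problems with a fixed terminal time in linear fractional-order systems, \emph{Arch. Control Sci.} \textbf{30} (2020), 721--744.

\bibitem{G20DE} M. I. Gomoyunov, To the theory of differential inclusions with Caputo fractional derivatives, \emph{Differ. Equ.} \textbf{56} (2020), 1387--1401.

\bibitem{G22} M. I. Gomoyunov, Value functional and optimal feedback control in linear-quadratic optimal control problem for fractional-order system, arXiv:2208.13998.

\bibitem{G23} M. I. Gomoyunov, On the relationship between the Pontryagin maximum principle and the Hamilton--Jacobi--Bellman equation in optimal control problems for fractional-order systems, \emph{Differ. Uravn.} \textbf{59} (2023), 1515--1521 (in Russian).

\bibitem{GL21} M. I. Gomoyunov and N. Yu. Lukoyanov, Differential games in fractional-order systems: inequalities for directional derivatives of the value functional, \emph{Proc. Steklov Inst. Math.} \textbf{315} (2021), 65--84.

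\bibitem{GL23} M. I. Gomoyunov and N. Yu. Lukoyanov, Optimal feedback in a linear--quadratic optimal control problem for a fractional-order system, \emph{Differ. Uravn.} \textbf{59} (2023), 1110--1122 (in Russian).

\bibitem{GL23g} M. I. Gomoyunov and N. Yu. Lukoyanov, On linear-quadratic differential games for fractional-order systems, \emph{Mat. Teor. Igr Pril.} \textbf{15} (2023), no.~2, 18--32 (in Russian).

\bibitem{HW} Y. Hamaguchi and T. Wang, Linear-quadratic stochastic Volterra controls II: Optimal strategies and Riccati--Volterra equations, arXiv:2204.10239.

\bibitem{HLY} S. Han, P. Lin and J. Yong, Causal state feedback representation for linear quadratic optimal control problems of singular Volterra integral equations, arXiv:2109.07720.

\bibitem{LT} I. Lasiecka and R. Triggiani, \emph{Control Theory for Partial Differential Equations: Continuous and Approximation Theories. I}, Cambridge University Press, 2000.

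\bibitem{MT} D. Mozyrska and D. F. M. Torres, Minimal modified energy control for fractional linear control systems with the Caputo derivative, arXiv:1004.3113.

\bibitem{PY} A. J. Pritchard and Y. You, Causal feedback optimal control for Volterra integral equations, \emph{SIAM J. Control Optim.} \textbf{34} (1996), 1874--1890.

\bibitem{Sim} B. Simon, A canonical decomposition for quadratic forms with applications to monotone convergence theorems, \emph{J. Funct. Anal.} \textbf{28} (1978), 377--385.

\bibitem{Sop} P. Sopasakis, Sampled-data optimal control of linear fractional-order systems, arXiv:2609.12961.

\bibitem{Vai} G. Vainikko, \emph{Multidimensional Weakly Singular Integral Equations}, Lecture Notes in Mathematics 1549, Springer, 1993.

\end{thebibliography}

\end{document}
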